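# A Sampled Proximal Gradient Algorithm That Attains the Tuned Rate under Bounded Noise with Polylogarithmically Many Exact Function Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The inexact proximal gradient algorithm of [1] samples the gradient but evaluates the objective exactly, so that no Lipschitz constant has to be known. We ask how much prior knowledge exact values can replace, and how many are needed. Let $h$ be closed and convex, and let $f$ be finite and convex with $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|+M$. Suppose that gradient samples are unbiased with errors of norm at most $\sigma$, and that $f+h$ has a minimizer within distance $R$ of the starting point. Our algorithm is given none of these constants. It receives only a sample budget $N$ and an integer $J\ge20$ such that the constants, $1/R$ and the initial gap are at most $2^J$. For $N\gtrsim J^5\log J$, it uses $O(J^5\log J)$ exact values in total and has expected error

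$$O\Big(\frac{LR^2}{N^2}+\frac{(M+\sigma)R}{\sqrt N}+2^{-J}\Big),$$

with a universal constant. Apart from the last term, this is the rate of the optimally tuned accelerated method, with no logarithmic loss. By a lower bound of Carmon and Hinder, samples alone cannot give this guarantee.

**Keywords:** proximal gradient algorithm, inexact gradient, exact function values, price of adaptivity

## 1. Introduction

Consider the convex problem

$$\min_{x\in\mathbb R^m}F(x):=f(x)+h(x),\tag{1}$$

where $f$ is an average of many functions and the proximal operator of $h$ is available. The paper [1] inserts subsampled gradients into the line search method of Bello Cruz and Nghia [2]. Its analysis asks for gradient errors of order $k^{-\alpha}$ with $\alpha>1$, which its sampling bound provides with batches of order $k^{2\alpha}$. For step sizes bounded away from zero, it states the rate $o(1/k)$. The line search evaluates $F$ exactly at every iteration. This mixture of sampled gradients and exact values suggests the following question.

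*Can exact values replace knowledge of the smoothness, the noise level and the distance to a solution, at only a constant factor in the number of samples? Can a small number of them do so?*

When the constants are known, accelerated stochastic approximation [3] has error

$$O\big(LR^2/N^2+(M+\sigma)R/\sqrt N\big)\tag{2}$$

after $N$ samples. With exact gradients, Nesterov's universal method [4] needs only a target accuracy, and the recent method [5] dispenses with that input too. With sampled gradients, UniXGrad [6] needs the diameter of the domain. The methods of [7] [8] [9] adapt to the distance, but lose logarithmic or doubly logarithmic factors and use a rough bound on the gradients or the noise.

In 2024, Carmon and Hinder [10] showed that a loss is unavoidable. If $R$ is only known to lie in $[1,\rho]$, every method based on samples loses a factor of order $\sqrt{\log\rho}$ in expected error. If the gradient bound is also very uncertain, the loss becomes polynomial. Further approaches use grid search [11] [12], adaptive mini-batches [13], or empirical risk minimization and additional problem structure [14] [15]. Exact values allow a grid search to select its best candidate. However, dividing the samples among $J$ candidates still costs a factor $\sqrt J$ in the noise term.

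We show that, for uniformly bounded noise, polylogarithmically many exact values remove the loss. The precise assumptions are (A1)–(A3) below, and the result is Theorem 1. To our knowledge, no earlier method has this guarantee.

The main idea is as follows. Let $x_*$ be a minimizer and let $u$ have gap $G_u$. For every $\Delta\le G_u/2$, the point

$$u+\Delta\cdot 2(x_*-u)/G_u$$

improves on $F(u)$ by at least $2\Delta$. Its displacement from $u$, divided by $\Delta$, does not depend on $\Delta$. We therefore try to decrease $F$ by $\Delta$. When an exact value confirms success, we double both $\Delta$ and the displacement of the iterate from $u$. Work done at one scale is then retained at the next, and all the scales together cost a constant multiple of one tuned run.

Several ingredients are borrowed. The basic step is an accelerated extragradient step as in [6], with Tseng's correction [16] and a slack as in [4]. Target levels appear in [17] [18], and rescaling about a fixed point appears in Renegar's radial method [19]. Normalizing the noise by a running maximum comes from [8].

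## 2. Preliminaries

Let $f:\mathbb R^m\to\mathbb R$ be convex, and let $h$ be proper, lower semicontinuous and convex. If $f$ is not differentiable, $\nabla f$ denotes a fixed measurable selection of subgradients. Write $\operatorname{prox}_{ah}=(\mathrm{Id}+a\partial h)^{-1}$. Fix $x^0\in\operatorname{dom}h$, suppose that (1) has a solution $x_*$, and put $F_*=F(x_*)$. We assume the following.

**(A1)** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|+M$ for all $x,y\in\mathbb R^m$.

**(A2)** A gradient sample at $x$ equals $\nabla f(x)+e$, where $\|e\|\le\sigma$ and $e$ has mean zero conditionally on the past.

**(A3)** An integer $J\ge20$ is known such that $L$, $M$, $\sigma$ and $F(x^0)-F_*$ are at most $2^J$, and $\|x^0-x_*\|\le R$ for some $R\in[2^{-J},2^J]$.

For example, sampling one component of a finite sum uniformly satisfies (A2) with $\sigma=2Q$ if the component gradients are bounded by $Q$. We put $s=M+2\sigma$ and read a quotient with zero denominator as $+\infty$.

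**Definition 1.** A *step* of weight $a>0$ maps a state $(x,z,A)\in\operatorname{dom}h\times\mathbb R^m\times[0,\infty)$ to $(x^+,z^+,A+a)$ as follows. Put $\tau=a/(A+a)$ and draw a gradient sample $g$ at $(1-\tau)x+\tau z$. Set

$$p=\operatorname{prox}_{ah}(z-ag),\qquad x^+=(1-\tau)x+\tau p.$$

Draw a sample $g'$ at $x^+$ and set $z^+=p-a(g'-g)$. Given a tolerance $\Delta>0$, the step *passes* if

$$\|z^+-p\|^2\le\tfrac12\|z-p\|^2+a\Delta.\tag{3}$$

This test uses no function values.

**Lemma 1.** For $w\in\operatorname{dom}h$, define

$$\mathcal E(x,z,A)=\|z-w\|^2+A\big(2F(x)-2F(w)-\Delta\big).$$

If a step passes and $e=g'-\nabla f(x^+)$, then

$$\mathcal E(x^+,z^+,A+a)+\tfrac12\|z-p\|^2\le\mathcal E(x,z,A)-2a\langle e,p-w\rangle.\tag{4}$$

**Proof.** The vector $v=(z-p)/a-g$ belongs to $\partial h(p)$, and $z-z^+=a(g'+v)$. Convexity gives

$$A\big(f(x^+)-f(x)\big)+a\big(f(x^+)-f(w)\big)\le a\langle\nabla f(x^+),p-w\rangle,$$

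$$(A+a)h(x^+)-Ah(x)-ah(w)\le a\big(h(p)-h(w)\big)\le a\langle v,p-w\rangle.$$

Twice the sum of the right sides is $2\langle z-z^+,p-w\rangle-2a\langle e,p-w\rangle$. Now apply (3) and the identity

$$2\langle z-z^+,p-w\rangle=\|z-w\|^2-\|z^+-w\|^2+\|z^+-p\|^2-\|z-p\|^2.\qquad\square$$

**Lemma 2.** A step passes whenever

$$a\le\bar a(A):=\min\Big\{\frac{\Delta}{2s^2},\ \max\Big\{\frac1{2L},\sqrt{\frac A{2L}}\Big\}\Big\}.$$

**Proof.** By (A1) and (A2), $\|z^+-p\|\le aL\tau\|z-p\|+as$. The hypothesis gives $aL\tau=La^2/(A+a)\le1/2$ and $2a^2s^2\le a\Delta$. Squaring yields (3). $\square$

**Lemma 3** (see [8]). Let $0<r_1\le\dots\le r_b$, and suppose that all partial sums of $X_1,\dots,X_b$ have absolute value at most $\Lambda$. Then $|\sum_{i\le k}r_iX_i|\le2r_b\Lambda$ for all $k\le b$.

**Proof.** With $S_i=X_1+\dots+X_i$, the sum equals $r_kS_k-\sum_{i<k}(r_{i+1}-r_i)S_i$. $\square$

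We also use two standard inequalities. The maximal Azuma–Hoeffding inequality states that martingale differences with $|X_i|\le\sigma$ satisfy

$$\Pr\Big(\max_{k\le b}\Big|\sum_{i\le k}X_i\Big|>\lambda\sigma\sqrt b\Big)\le2e^{-\lambda^2/2}.\tag{5}$$

Ville's inequality states that a nonnegative martingale with constant initial value $Z_0$ exceeds $t>0$ with probability at most $Z_0/t$.

## 3. The Algorithm and Its Convergence Analysis

### 3.1. A proximal gradient algorithm with few exact values

Put

$$K=J^2\lceil\ln J\rceil,\qquad B=100J^2K.$$

For $J\ge20$ we have $K\ge1200$ and $3JK\le2^J$. A *block* consists of $b$ consecutive steps of the same weight. To *discard* a block is to restore the state that preceded it.

The first procedure looks for a point of value at most $H$.

**Algorithm 1.** $\mathrm{Stage}(z,\Delta,H)$, with block length $b$

**Step 1.** Start from the state $(x^0,z,0)$ with weight $a=a_0:=2^{-6J}/b$.

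**Step 2.** Run all $b$ steps of a block. Denote its states by $(x_k,z_k,A_k)$ for $0\le k\le b$, and its proximal points by $p_1,\dots,p_b$.

**Step 3.** If some step fails (3), the block is *rejected*. Discard it, halve $a$, and go to Step 2.

**Step 4.** Choose $k_*$ maximizing $\|p_k-z_0\|$, and evaluate $F(x_{k_*})$ and $F(x_b)$. If either value is at most $H$, the block is *successful*. Discard it, and return such a point together with $z_0$.

**Step 5.** Otherwise the block is *kept*. If $K$ blocks have been kept since $a$ was last set or changed, double $a$. Go to Step 2.

The *record* is the best point at which $F$ has been evaluated so far, including $x^0$.

**Algorithm 2.** Input: $x^0$, $J$ and a sample budget $N\ge264JB$

Put $b_*=\lfloor N/(12B)\rfloor$. For $i=22J,22J-1,\dots,1$, perform the following *round*.

**Step 1.** Set $b=\lceil b_*/i^2\rceil$. Let $U$ be the current record value, held fixed during the round.

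**Step 2 (Phase I).** Set $u=z=x^0$. For $\Delta=2^J,2^{J-1},\dots,2^{-J}$, set

$$(u,z)\leftarrow\mathrm{Stage}(z,\Delta,U+\Delta).$$

**Step 3 (Phase II).** Set $z=u$. For $\Delta=2^{-J},2^{-J+1},\dots,2^J$, set

$$(\,\cdot\,,z)\leftarrow\mathrm{Stage}(z,\Delta,F(u)-\Delta),\qquad z\leftarrow u+2(z-u).$$

Each phase is cut off once it has run $B$ blocks. After the last round, output the record $\hat x$.

The record may be far from $x_*$. Phase I seeks a point $u$ of nearly the same value within distance $O(R)$ of $x_*$. Phase II is the doubling procedure described in the introduction.

Discarding blocks biases the noise that remains. The weight is increased slowly so that discarded blocks carry little of the total weight, as the next lemma shows.

**Lemma 4.** Between the blocks of a stage, and at its end, the following hold.

1. We have $a\ge a_0$, and either $a=a_0$ or $Kba\le2A$. In particular, $ab\le A$ once a block has been kept.
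2. The sum of the weights $a$ of the discarded blocks, counted once per block, is at most $2a_0+2A/(Kb)$.
3. There are no more rejected blocks than kept blocks.

**Proof.** By (A3), $a_0\le\bar a(0)$, and $\bar a$ is nondecreasing. Hence a block of weight $a_0$ is never rejected, so $a\ge a_0$. A weight $a>a_0$ is first reached after $K$ kept blocks of weight $a/2$. This proves 1.

The doublings increase the weight by a total $I\le A/(Kb)$. Each rejection decreases it by half the weight of the rejected block. The rejected weights therefore sum to $2(a_0+I-a)$, where $a$ is the current weight. A successful block adds $a$ to this sum, which proves 2. Finally, there are no more halvings than doublings, which proves 3. $\square$

### 3.2. Analysis of one round

Condition on the past at the start of a round. Put $G=U-F_*\le2^J$ and $T=Bb$. Throughout this subsection, assume that

$$G\ge8\cdot2^{-J},\qquad T\ge C_0\Big(\frac{s^2R^2}{G^2}+R\sqrt{\frac LG}\Big),\tag{6}$$

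where $C_0$ is a large universal constant. The value $C_0=10^{15}$ suffices.

We analyze Phase II conditionally on the outcome of Phase I, and only when $G_u:=F(u)-F_*$ and $u$ satisfy

$$\tfrac78G\le G_u\le\tfrac98G,\qquad\|u-x_*\|\le20R.\tag{7}$$

The following notation treats both phases at once. It is used only in the analysis.

| | Covered stages | $\gamma$ | $w$ | $D$ |
|---|---|---|---|---|
| Phase I | all | $1$ | $x_*$ | $R$ |
| Phase II | $\Delta\le G_u/2$ | $2\Delta/G_u$ | $u+\gamma(x_*-u)$ | $20R$ |

Put $d=(z-w)/\gamma$. At the start of either phase, $\|d\|\le D$. Moreover, *$d$ does not change from the end of one covered stage to the start of the next*, since in Phase II both $z-w$ and $\gamma$ are doubled.

In a covered stage,

$$F(x)>H\quad\Longrightarrow\quad2F(x)-2F(w)-\Delta\ge\max\{\Delta,\gamma G/4\}.\tag{8}$$

Indeed, in Phase I the expression exceeds $2G+\Delta$. In Phase II, convexity gives $F(w)\le F(u)-2\Delta$, so it exceeds $\Delta=\gamma G_u/2$. The definitions also give

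$$\gamma\le1,\qquad \frac G{4\gamma}\le2^{3J},\qquad\frac\Delta{\gamma^2}\le2^{3J}.\tag{9}$$

Call $\alpha=aG/(4\gamma)$ the *normalized weight*. Let $W$ be the sum of $\alpha$ over all steps of the blocks kept so far in the phase. Let $W'$ be the part of $W$ coming from earlier stages. With $\mathcal E$ as in Lemma 1, define

$$P=\mathcal E(x,z,A)/\gamma^2+W'.$$

Between blocks, either $A=0$ or $F(x)>H$. At these times (8) gives

$$P\ge\|d\|^2+W,\qquad P\ge A\Delta/\gamma^2.\tag{10}$$

Initially $P\le D^2$. Starting a new covered stage resets $P$ to $\|d\|^2+W$, so it does not increase $P$.

**Proposition 1.** Assume (6), and also (7) for Phase II. In either phase, the following hold together with probability at least $3/4$.

1. Between blocks, $P\le16D^2$ throughout the covered stages.
2. In Phase I, every point returned by a stage with $\Delta\le G/4$ lies within $20R$ of $x_*$.

**Proof.** *The noise in one block.* For a block in a covered stage, let $e_k$ be the error of the second sample of step $k$. Put

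$$q_k=\frac{p_k-w}\gamma,\qquad r_k=\max\{20D,\|q_1\|,\dots,\|q_k\|\},\qquad X_k=\frac{\langle e_k,q_k\rangle}{r_k}.$$

Both $q_k$ and $r_k$ are determined before $e_k$ is drawn. Thus the $X_k$ are martingale differences bounded by $\sigma$.

Call the block *regular* if all their partial sums have absolute value at most $\Lambda:=4\sigma\sqrt{b\ln J}$. By (5), the probability that some block is irregular is at most $2BJ^{-8}\le1/8$.

Write $P_k,d_k$ for the values of $P,d$ inside the block. For a passing step, (4) becomes

$$P_k+\tfrac12\|d_{k-1}-q_k\|^2\le P_{k-1}-\frac{8\alpha}G\,r_kX_k.\tag{11}$$

*The size of the weights.* Suppose that the block starts with $P_0\le16D^2$, so that $W\le16D^2$. A phase has at most $3J$ stages, and $D^2\ge2^{-2J}$. Lemma 4, (9) and (10) give

$$Kb\alpha\le32D^2,\qquad a\Delta/\gamma^2\le D^2,\tag{12}$$

$$Kb\sum_{\rm disc}\alpha\le6JK\,2^{-3J}+2W\le34D^2.$$

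The last sum has one term for each block discarded so far in the phase, including the present block if it is discarded.

Since $B\ln J\le100K^2$, we have $\Lambda/(Kb)\le40\sigma/\sqrt T$. Hence (6) implies

$$\frac{8\Lambda}G\max\Big\{\alpha,\sum_{\rm disc}\alpha\Big\}\le\frac{10880\,\sigma D^2}{G\sqrt T}\le\frac D{100}.\tag{13}$$

*The iterates inside the block.* Suppose further that the block is regular, and that it is either kept or is a successful block of Phase I with $\Delta\le G/4$. We claim that

$$r_1=\dots=r_b=20D.\tag{14}$$

For a kept block, $F(x_{k_*})>H$, so $P_{k_*}\ge\|d_{k_*}\|^2$. In the other case, $\gamma=1$ and $F(x_{k_*})\ge F(w)$, while

$$A_{k_*}\Delta\le A_{k_*}G/4\le W+b\alpha\le17D^2.$$

In both cases, $P_{k_*}\ge\|d_{k_*}\|^2-17D^2$. Sum (11) up to $k_*$, and use Lemma 3 and (13):

$$\|d_{k_*}\|^2+\tfrac12\|d_{k_*-1}-q_{k_*}\|^2\le33D^2+Dr_b/50.$$

By (3) and (12), it follows that

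$$\|q_{k_*}\|^2\le2\|d_{k_*}\|^2+2\|d_{k_*}-q_{k_*}\|^2\le68D^2+Dr_b/25.$$

The choice of $k_*$ gives $\|q_k\|\le\|q_{k_*}\|+2\|d_0\|\le\|q_{k_*}\|+8D$ for all $k$. If $r_b>20D$, we would obtain

$$r_b\le8D+\sqrt{68D^2+Dr_b/25}\le\big(0.4+\sqrt{0.172}\big)r_b<r_b.$$

This proves (14).

*A martingale over the blocks.* For each block, whether kept or not, let $S$ be the sum of the $X_k$, stopped as soon as its absolute value exceeds $\Lambda$. It has conditional mean zero, and $|S|\le\Lambda+\sigma\le2\Lambda$. Put

$$\xi=-\frac{8\alpha}G\cdot20D\cdot S,\qquad Z_j=2D^2+\xi_1+\dots+\xi_j.$$

Stop $Z$ after the first block that is irregular or leaves $P>16D^2$. If there is no such block, stop it when the covered stages end or the phase is cut off. The stopped process is a martingale.

By (13), each increment has absolute value at most $0.4D^2$. The increments of the discarded regular blocks have total absolute value at most $0.2D^2$. By (11) and (14), a kept regular block increases $P$ by at most its increment $\xi$. Therefore, after $j$ regular blocks,

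$$0\le P\le D^2+\sum_{\rm kept}\xi\le Z_j-0.8D^2.$$

A final irregular block cannot make $Z$ negative. Ville's inequality now shows that $Z$ exceeds $16D^2$ with probability at most $1/8$. With probability at least $3/4$, all blocks are regular and assertion 1 holds.

A returned point is a convex combination of proximal points from the kept blocks and the successful block of its stage. Hence assertion 2 follows from (14). $\square$

Call a stage *required* if it belongs to Phase I and has $\Delta>G/16$, or if it is a covered stage of Phase II. In each phase, the required stages come first.

**Proposition 2.** On the event of Proposition 1, all required stages finish before the phase is cut off.

**Proof.** The required stages satisfy

$$\Delta\ge\frac{\gamma G}{16},\qquad\sum_{\rm required}\frac\gamma{\sqrt\Delta}\le\frac{14}{\sqrt G}.\tag{15}$$

For the second bound, the terms form a geometric progression with ratio $\sqrt2$ or $1/\sqrt2$, and the largest is at most $4/\sqrt G$.

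By (10), $A\le16D^2\gamma^2/\Delta\le2^{3J+13}$ between blocks. Lemma 4 then gives $1\le a/a_0\le2^{9J+13}$, so $a$ takes at most $10J$ values.

Consider a kept block in a required stage, with starting values $a$ and $A$. By the definition of $\bar a$, at least one of three cases occurs.

*Case 1: $2a\le\bar a(A)$.* For the rest of the stage, blocks of weight $a$ or $2a$ are never rejected. After at most $K$ kept blocks the weight becomes $2a$, and it cannot return to $a$. There are thus at most $10JK$ blocks of this kind per stage.

*Case 2: $a>\Delta/(4s^2)$.* By (15), $\alpha>G^2/(256s^2)$. Since $W\le16D^2$, these blocks contain at most $4096s^2D^2/G^2$ steps *over all required stages together*.

*Case 3: $a>\sqrt{A/(8L)}$.* Set aside the first kept block of each stage. For the others $ab\le A$, so

$$\sqrt{A+ab}-\sqrt A\ge\frac{ab}{3\sqrt A}>\frac b{3\sqrt{8L}}.$$

Since $\sqrt A$ never exceeds $4D\gamma/\sqrt\Delta$ between blocks, these blocks contain at most $34D\gamma\sqrt{L/\Delta}$ steps in one stage. By (15), they contain at most $476D\sqrt{L/G}$ steps in all.

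By (6), the number of kept blocks in required stages is at most

$$3J(10JK+1)+\frac1b\Big(\frac{4096s^2D^2}{G^2}+476D\sqrt{\frac LG}\Big)\le0.31B+0.1B.$$

There are at most as many rejected blocks, and at most $3J$ successful ones. The total is less than $B$, so the cutoff cannot occur in a required stage. $\square$

**Proposition 3.** Under (6), the record gap at the end of the round is at most $7G/8$ with probability at least $1/2$.

**Proof.** One required stage of Phase I has $\Delta\in(G/16,G/8]$. By Propositions 1 and 2, with probability at least $3/4$ the final point $u$ comes from this stage or a later one, and

$$G_u\le9G/8,\qquad\|u-x_*\|\le20R.$$

If $G_u<7G/8$, we are done, since $F(u)$ has been evaluated. Otherwise (7) holds. With conditional probability at least $3/4$, Phase II then finishes a stage with $\Delta\in(G_u/4,G_u/2]$. That stage returns a point of gap at most $3G_u/4\le27G/32$. Finally, $(3/4)^2>1/2$. $\square$

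### 3.3. Convergence rate of Algorithm 2

**Theorem 1.** Assume (A1)–(A3), and let $N\ge264JB$, where $B=100J^4\lceil\ln J\rceil$. Algorithm 2 uses at most $N$ gradient samples, $N/2$ proximal evaluations, and $1+88JB=O(J^5\log J)$ exact values of $F$. Its output satisfies

$$\mathbb E\,[F(\hat x)-F_*]\le C\Big(\frac{LR^2}{N^2}+\frac{(M+\sigma)R}{\sqrt N}\Big)+9\cdot2^{-J},\tag{16}$$

where $C$ is a universal constant.

**Proof.** A round has at most $2B$ blocks. Each block uses $2b$ samples, $b$ proximal evaluations and at most two values. Since $b_*\ge22J$, the number of samples is at most

$$4B\sum_{i=1}^{22J}\lceil b_*/i^2\rceil\le4B(2b_*+22J)\le12Bb_*\le N.$$

The other two counts follow in the same way.

Let $G_i$ and $G_{i-1}$ be the record gaps before and after round $i$. In that round, $T=T_i\ge N/(24i^2)$. Condition (6) holds whenever

$$G_i\ge\varepsilon_i:=8\cdot2^{-J}+\frac{4C_0^2LR^2}{T_i^2}+\frac{\sqrt{2C_0}\,sR}{\sqrt{T_i}}.$$

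The record gap never increases. If $G_i\ge\varepsilon_i$, Proposition 3 bounds the conditional mean of $G_{i-1}$ by $15G_i/16$. If $G_i<\varepsilon_i$, then $G_{i-1}\le15G_i/16+\varepsilon_i/16$. Hence

$$\mathbb EG_{i-1}\le\tfrac{15}{16}\,\mathbb EG_i+\tfrac1{16}\varepsilon_i.$$

Since $(15/16)^{22}\le1/4$ and $G_{22J}\le2^J$, we obtain

$$\mathbb EG_0\le2^{-J}+\frac1{16}\sum_{i=1}^{22J}\Big(\frac{15}{16}\Big)^{i-1}\varepsilon_i.$$

Insert the lower bound on $T_i$. The series $\sum_i i^4(15/16)^i$ converges, so (16) follows. $\square$

The algorithm does not use $L$ or $M$, so (16) holds for every admissible pair. This gives the tuned rate for every Hölder exponent.

**Corollary 1.** Suppose that $\|\nabla f(x)-\nabla f(y)\|\le L_\nu\|x-y\|^\nu$ for some $\nu\in[0,1]$, that (A2) holds, and that $\|x^0-x_*\|\le R$. Let $J\ge20$ and $N\ge264JB$. Suppose that $L_\nu$, $\sigma$, $R$, $1/R$, $N$ and $F(x^0)-F_*$ are at most $2^{J/4}$. Then

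$$\mathbb E\,[F(\hat x)-F_*]\le2C\Big(\frac{L_\nu R^{1+\nu}}{N^{(1+3\nu)/2}}+\frac{\sigma R}{\sqrt N}\Big)+9\cdot2^{-J}.$$

**Proof.** For $t>0$ and $r\ge0$, we have $r^\nu\le t^{\nu-1}r+t^\nu$. Thus (A1) holds with $L=L_\nu t^{\nu-1}$ and $M=L_\nu t^\nu$. Take $t=RN^{-3/2}$. Both constants are then at most $2^J$, and (16) gives the claim. $\square$

We finally specialize to the setting of [10].

**Corollary 2.** Let $h=0$, and let $f$ be the mean of convex $Q$-Lipschitz sample functions, whose subgradients are sampled independently. Suppose that $\|x^0-x_*\|\le R$, where $Q\in[1,\ell]$ and $R\in[1,\rho]$ are unknown. Put

$$J=\max\{20,\lceil\log_2(2\ell\rho\sqrt N)\rceil\}.$$

If $N\ge264JB$, then Algorithm 2 has expected error at most $(4C+9)QR/\sqrt N$.

**Proof.** Apply Theorem 1 with $L=0$ and $M=\sigma=2Q$. The initial gap is at most $QR\le2^J$, and $2^{-J}\le QR/\sqrt N$. $\square$

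For comparison, [10, Theorem 1] concerns algorithms that see only $N$ sample functions. For large $\rho$ and $N\ge\log_2\rho$, each such algorithm has expected error $\Omega(R\sqrt{\log\rho}/\sqrt N)$ on some one-dimensional problem of this class with $Q=1$ and some $R\in[1,\rho]$. The exact values in Theorem 1 therefore cannot be omitted.

## 4. Conclusion

Under (A1)–(A3), and for $N\gtrsim J^5\log J$, the combination of sampled gradients and exact values used in [1] is enough to attain the tuned rate (2), up to a universal factor and an additive $O(2^{-J})$. The regularizer may be any proper closed convex function, and the whole run needs only $O(J^5\log J)$ exact values.

This is a result on oracle complexity, and the constants are too large for practical use. It bounds the value of the output and does not assert convergence of the iterates. We do not know the smallest number of exact values that suffices, or whether bounded variance can replace bounded noise.
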